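\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Oh}[1]{\mathcal{O}(#1)}
\newcommand{\Exp}[1]{\mathrm{E}\bigl[#1\bigr]}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\past}{\mid\text{past}}
\newenvironment{code}{\begin{tabbing}\hspace{1.5em}\=\kill}{\end{tabbing}}

\title{A Short Analysis of Parallel Random Sampling --\\
Two Expectations and Markov's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the divide-and-conquer algorithm of Sanders, Lamm,
H\"ubschle-Schneider, Schrade, and Dachsbacher for drawing $n$ out of $N$
numbers without replacement on $p$ processors. We give a short proof of their
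main theorem: if each processor owns $\Oh{N/p}$ of the numbers, the running
time is $\Oh{n/p+\log p}$ with high probability. The proof computes two
expectations, applies Markov's inequality to each, and treats all three local
samplers together. Like the original, it assumes ideal randomness, rejection
generators with constant time per trial, and short tails for the time of any
hash table used. We exhibit a linear space table with such tails and show that
the condition on the table cannot be dropped.
\end{abstract}

\section{Introduction}

Large random samples are a basic tool in data analysis, sorting, and graph
generation. On a massively parallel machine, they should be drawn with as
little coordination as possible. Algorithm~P of \citet{SLHSD18} achieves this
by letting each processor work out on its own how many samples fall into its
part of the universe. The slowest processor determines the running time, so
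the analysis must bound tails as well as averages. The original proof does
this separately for the number of samples, for the random deviates, and for
the local sampling algorithms, drawing on several outside estimates.

In this paper we replace these analyses by one observation. The work of a
processor is a sequence of \emph{trials}. Whatever has happened before, the
next trial makes progress with constant probability, and a processor with $K$
samples can make progress at most $\ceil{\log p}+2K$ times.%
\footnote{Logarithms are binary, and $x..y$ denotes $\{x,\ldots,y\}$.}
It remains to bound $K$, which we do by counting subsets.

Section~\ref{s:prelim} fixes the cost model and reviews earlier work.
Section~\ref{s:main} recalls the algorithms and proves the theorem in that
model. Section~\ref{s:general} derives the expected running time and shows
why the choice of hash table matters. Section~\ref{s:conclusion} concludes.

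\section{Preliminaries and Related Work}\label{s:prelim}

The task is to draw a uniformly random $n$-element subset $S$ of $1..N$ on
$p\geq2$ processing elements (PEs). A bound holds \emph{with high
probability} if, for every constant $c$, it holds with probability at least
$1-p^{-c}$. The constant hidden in the bound may depend on~$c$. We treat
hash-generated and pseudorandom values as independent uniform deviates
available in constant time. The \emph{past} of a trial is everything that the
executing PE has drawn before it.

We keep the algorithm names of \citet{SLHSD18}, see Table~\ref{tab:alg}. A
sequential subproblem asks for $k$ samples from a range of $M$ elements.

\begin{table}[t]
\centering
\caption{The algorithms and their trials.}\label{tab:alg}
\begin{tabular}{lll}\toprule
Name & Role & One trial is \\\midrule
D & sequential, by skipping & an attempt to generate a skip distance\\
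H & sequential, by hashing  & a uniform draw with its table operation\\
R & sequential, recursive   & an attempt to generate a hypergeometric deviate\\
P & parallel, recursive     & an attempt to generate a hypergeometric deviate\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Algorithm D and random deviates.}
Algorithm~D \citep{Vit84} jumps from one sample to the next by a random skip
distance. Skip distances, like hypergeometric deviates \citep{Sta90}, are
generated by rejection. We describe such generators as the original proof
does.
\begin{itemize}
\item[(A1)] A generator repeats independent constant time trials until one is
accepted. For all parameters, a trial is accepted with probability at least a
constant $\alpha\in(0,1]$. Conditioned on acceptance, its value has the
required distribution.
\end{itemize}
In particular, the quotients of factorials in the acceptance tests are charged
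constant time. We assign such a trial the \emph{cost} $\tau=1$. Outside its
trials, Algorithm~D spends time $\Oh{k+1}$.

\paragraph{Algorithm H.}
This folklore method \citep[see][]{AD85} draws uniform elements and accepts
those not yet in a hash table, until it has $k$ of them. If $k>M/2$, it
follows the convention of \citet{SLHSD18} and draws the $M-k$ omitted elements
instead. Setting up the table and listing the result take time $\Oh{k+1}$.
The original proof appeals to short tails of the table's running time, which
we make precise as follows.
\begin{itemize}
\item[(A2)] A trial of Algorithm~H takes time $\Oh{\tau}$ for a cost
$\tau\geq1$ with $\Exp{2^{\tau}\past}\leq4$.
\end{itemize}
Any uniform exponential tail bound on the time of a trial, given the past,
yields (A2) with $\tau=1+\text{time}/C$ for a large constant $C$. When $k$ is
bounded by a constant, as in the implementation of \citet{SLHSD18}, any of the
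usual tables satisfies (A2) with $\tau=1$. Lemma~\ref{lem:table} gives a table
for arbitrary $k$.

\paragraph{Earlier analyses.}
\citet{SLHSD18} compare the number of samples on a PE with a binomial variable
and then use a balls-into-bins bound with two regimes of $n$. Both steps come
from \citet{San96}. For the deviates, they prove a lemma on sums of geometric
variables by passing to the negative binomial distribution and a Chernoff
bound, following \citet{Bro11}. The local samplers are then discussed one by
one in outline. \citet{Fun19} and \citet{HS19} quote the result, and we know
of no other proof. \citet{Tin21} traces hypergeometric splitting back to
\citet{CRM07}.

\paragraph{Origin of the tools.}
Our tools are standard, and the contribution is the accounting that lets them
cover the whole algorithm at once. Inequality~\eqref{eq:K} follows from
\citet{Hoe63}. Its proof by counting subsets is essentially that of
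\citet{Chv79}, see also \citet[Section~5.2]{Mul18} and
\citet[Section~2.3]{BIK26}. Inequality~\eqref{eq:T} is an exponential
supermartingale bound of the kind used in drift analysis \citep{Haj82}. We
prove both below. \citet{BE20} showed that bucket sort has an exponential tail
when a bucket of size $b$ costs $b\log b$, but not when it costs $b^2$.
Lemma~\ref{lem:table} and Proposition~\ref{prop:lp} are instances of the same
phenomenon. For large deviations of linear probing, see \citet{KLP16}.

\section{Divide-and-Conquer Sampling}\label{s:main}

Let $\mathit{hyp}(k,M',M)$ generate the number of elements that a uniform
$k$-subset of $1..M$ has in $1..M'$. Given this number, the parts of the
subset inside and outside $1..M'$ are independent and uniform. By induction,
both algorithms of this section therefore produce uniform samples.

\subsection{The Sequential Algorithm (Algorithm R)}

Algorithm~R, shown in Figure~\ref{fig:R}, halves the range until fewer than
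$n_0\geq2$ samples remain and then calls D or~H. We pass an offset down the
recursion so that each sample is written only once. A split may send all
samples to the same side, so the number of calls is not bounded in terms of
$k$ alone.

\begin{figure}[ht]
\begin{code}
\textbf{Function} $\mathit{sampleR}(k,M,o)$\` // $k$ samples from $o+1..o+M$\\
\> \textbf{if} $k<n_0$ \textbf{then} output $k$ samples using D or H and \textbf{return}\\
\> $L:=\mathit{hyp}(k,\floor{M/2},M)$\\
\> $\mathit{sampleR}(L,\floor{M/2},o)$;\quad
   $\mathit{sampleR}(k-L,\ceil{M/2},o+\floor{M/2})$
\end{code}
\caption{Algorithm R.}\label{fig:R}
\end{figure}

\subsection{The Parallel Algorithm (Algorithm P)}

PE $i$ owns the subrange $N_{i-1}+1..N_i$, where
$0=N_0\leq\cdots\leq N_p=N$ and the boundaries are available in constant time.
It calls $\mathit{sampleP}(n,1..p,i)$ from Figure~\ref{fig:P}%
\footnote{We have corrected the stopping test and some off-by-one range sizes
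in the published pseudocode.}
and descends through at most $\ceil{\log p}$ splits. The randomness for
splitting a group $\ell..r$ of PEs comes from a common hash function $h$, so
all members of the group obtain the same split without communicating.

\begin{figure}[ht]
\begin{code}
\textbf{Function} $\mathit{sampleP}(k,\ell..r,i)$\\
\> \textbf{if} $\ell=r$ \textbf{then} output $k$ samples from $N_{i-1}+1..N_i$
   using D, H, or R and \textbf{return}\\
\> $m:=\floor{(\ell+r)/2}$\\
\> $L:=\mathit{hyp}(k,N_m-N_{\ell-1},N_r-N_{\ell-1})$
   \` // uses $h(\ell,r,1),h(\ell,r,2),\ldots$\\
\> \textbf{if} $i\leq m$ \textbf{then} $\mathit{sampleP}(L,\ell..m,i)$
   \textbf{else} $\mathit{sampleP}(k-L,m+1..r,i)$
\end{code}
\caption{Algorithm P as executed by PE $i$.}\label{fig:P}
\end{figure}

\begin{theorem}[{\citealp[Theorem~1]{SLHSD18}}]\label{thm:main}
Suppose that $N_i-N_{i-1}\leq aN/p$ for a constant $a$ and all $i$. Assume
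\textup{(A1)}, and \textup{(A2)} if Algorithm~H is used. Then Algorithm~P with
local sampler D, H, or R takes time $\Oh{n/p+\log p}$ with high probability.
\end{theorem}

\begin{proof}
Fix a PE. Let $U$ be its subrange, $K=|S\cap U|$ its number of samples, and
$T$ the total cost of its trials. Every call that splits performs a trial, and
the calls to D or H have $K$ samples in total. So the PE runs for time
$\Oh{T+K+1}$.

\smallskip\noindent\emph{Samples.}
The set $S\cap U$ has $2^K$ subsets. A fixed set $A$ with $|A|\leq n$ lies in
$S$ with probability $\prod_{0\leq j<|A|}\frac{n-j}{N-j}\leq(n/N)^{|A|}$, and
larger sets never do. Hence
\begin{equation}\label{eq:K}
\Exp{2^K}=\sum_{A\subseteq U}\Pr[A\subseteq S]
\leq(1+n/N)^{|U|}\leq e^{an/p}.
\end{equation}

\noindent\emph{Trials.}
Call an accepted trial a \emph{hit}, unless it is a split of Algorithm~R that
leaves one side without samples. The descent has at most $\ceil{\log p}$ hits.
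The splits of R have at most $K$, since each hit increases the number of
subproblems holding a sample. The calls to D or H have at most $K$ as well. So
the number of hits is $W\leq\ceil{\log p}+2K$.

Given the past, every trial is a hit with probability at least $\alpha/2$. For
P and D, this is (A1). For H, at most half of the range is in the table. For
R, a trial is accepted with probability at least $\alpha$ and then distributes
$k\geq2$ samples, of which the first two already fall on different sides with
probability $2\floor{M/2}\ceil{M/2}/(M(M-1))\geq1/2$.

Put $\varepsilon=\alpha/16$. Consider a trial of cost $\tau$, and let $I$ be
$1$ if it is a hit and $0$ otherwise. Since
$1\leq y^\varepsilon\leq1+\varepsilon y$ for $y\geq1$, we have
$2^{\varepsilon\tau-I}\leq2^{\varepsilon\tau}-I/2\leq1+\varepsilon2^{\tau}-I/2$,
and so
\[
\Exp{2^{\varepsilon\tau-I}\past}\leq1+4\varepsilon-\alpha/4=1.
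\]
Thus the product of these factors over the first $t$ trials has expectation at
most $1$, where the factors after termination are $1$. The PE terminates
almost surely, so letting $t\to\infty$ gives, by Fatou's lemma,
\begin{equation}\label{eq:T}
\Exp{2^{\varepsilon T-W}}\leq1.
\end{equation}

\noindent\emph{Markov's inequality.}
Let $u\geq1$. By \eqref{eq:K}, \eqref{eq:T}, and $e<4$, each of the bounds
\[
K\leq2an/p+u\qquad\text{and}\qquad\varepsilon T\leq W+u
\]
fails with probability at most $2^{-u}$. When both hold,
$\varepsilon T\leq\ceil{\log p}+4an/p+3u$. So with probability at least
$1-2p\cdot2^{-u}$, all $p$ PEs finish in time $\Oh{n/p+\log p+u}$. Take
$u=(c+1)\log p+1$.
\end{proof}

It remains to supply a table for the case that H is called with unbounded $k$.

\begin{lemma}\label{lem:table}
To draw $k\geq1$ elements from $1..M$, let Algorithm~H use $k$ buckets, put
key $x$ into bucket $\ceil{xk/M}$, and keep each bucket as a balanced search
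tree. This table needs space $\Oh{k}$ and satisfies \textup{(A2)}.
\end{lemma}

\begin{proof}
A bucket covers at most $\ceil{M/k}\leq2M/k$ keys. So a uniform draw shares
its bucket with a given stored key with probability at most $2/k$. Fewer than
$k$ keys are stored, hence the number $B$ of keys in that bucket satisfies
$\Exp{B\past}\leq2$. Take $\tau=\log(2+B)$.
\end{proof}

\section{Generalizations and Limits}\label{s:general}

\subsection{Tail Bound and Expected Time}

In the proof of Theorem~\ref{thm:main}, the hidden constant does not depend on
$u$. Taking $u=\log(2p)+v$ shows, under the same assumptions, that the running
time is $\Oh{n/p+\log p+v}$ with probability at least $1-2^{-v}$ for every
$v\geq0$. Integrating over $v$ gives expected time $\Oh{n/p+\log p}$ for the
slowest PE.

\subsection{The Hash Table Matters}

\citet{SLHSD18} suggest that a table of size $\Oh{n/p+\log p}$ suffices for
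short tails when H is the local sampler. This depends on how collisions are
resolved, and it fails for linear probing. Some condition like (A2) is
therefore needed in any proof. Their implementation is not affected, because
it calls H only below a constant threshold $n_0$.

\begin{proposition}\label{prop:lp}
Let $p=2^\lambda$ and $n=2\lambda p$. Let each PE run Algorithm~H with linear
probing on $s$ cells addressed by the leading bits of the key, where
$2\lambda\leq s\leq b\lambda$ for a constant $b$. Let all subranges have size
$M\geq\max(2n,4s)$, and let $s$ and $M$ be powers of two. Then with
probability at least $p^{-2\log(2b)}$, some PE needs time $\Omega(\log^2p)$,
although $n/p+\log p=3\log p$.
\end{proposition}

\begin{proof}
Condition on the splits of Algorithm~P and choose a PE with at least
$n/p=2\lambda$ samples. It has at most $n\leq M/2$ samples, so it draws them
directly. The first $\lambda$ cells are addressed by
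$\lambda M/s\geq4\lambda$ keys. Hence each of the first $2\lambda$ draws,
given its past, is a new key of this kind with probability at least
$\lambda/(2s)\geq1/(2b)$. All of them are with probability at least
$(2b)^{-2\lambda}=p^{-2\log(2b)}$. In that case, at least $\lambda$ keys end
up in distinct cells beyond cell $\lambda$. Placing a key in cell $\lambda+j$
takes at least $j$ probes, for a total of at least $1+2+\cdots+\lambda$.
\end{proof}

\section{Conclusions}\label{s:conclusion}

Under (A1) and (A2), the running time bound for Algorithm~P follows from the
two expectations \eqref{eq:K} and \eqref{eq:T}. The argument uses no
distribution of a sum, no case distinction on $n/p$, and no independence
between PEs or between the number of samples and the time spent on them. The
local samplers enter only through the cost of a trial, the probability of a
hit, and the number of hits. Another local sampler can be substituted by
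checking these three quantities, provided that its remaining work is linear in
the number of samples and trials.

\end{document}
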